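# Solvable High-Dimensional GAN Dynamics under Growing and Proportional Latent Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sample-wise training of a GAN with a linear generator and a quadratic discriminator when the latent dimension $d$ grows with the ambient dimension $n$. For fixed $d$, Bond and Doğan showed that the overlap matrix follows a deterministic ODE with error $O(n^{-1/2})$. We prove that, for $d$ up to a small multiple of $n$, the error has exact order $\sqrt{d/n}$ in operator norm and $d/\sqrt n$ in Frobenius norm. When $d$ is proportional to $n$, the ODE is no longer the correct limit. We replace it by an explicit hierarchy of matrix moments, prove that this hierarchy has a unique solution, and show that training follows it at a polynomial rate. The result is uniform in the ranks, allows discriminator ranks up to $(1-\epsilon)n$, and covers anisotropic Gaussian-mixture data. It also marks the boundary of the effective-second-moment reduction. Mixtures with equal second moments have the same limiting dynamics when $d=o(n)$, but need not when $d/n$ is an arbitrarily small positive constant.

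## 1 Introduction

In a generative adversarial network (Goodfellow et al., 2014), two models are updated against each other, and the resulting stochastic trajectory can seldom be computed. Single-layer models are an exception. Wang, Hu and Lu (2019) showed that the overlaps between the true, generator and discriminator features obey an ODE in high dimension. Bond and Doğan (2024) treated discriminators with several features. Bond and Doğan (2026) then allowed class-structured, correlated and non-zero-mean latent laws. Their main theorem bounds the expected distance to the ODE by $C(T)/\sqrt n$ over $nT$ steps, and their ODE sees the latent laws only through two second-moment matrices.

All three results keep the latent dimension $d$ fixed and the observation noise isotropic. Bond and Doğan (2026) list both restrictions among their limitations, and their experiments use $d=64$ on images that, for MNIST, have $n=784$ pixels. We ask how large $d$ can be before the ODE fails, and what describes training beyond that point.

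The answer comes from the size of one update. Apart from a diagonal normalization, each step changes the overlap matrix by a matrix of bounded rank and norm of order $d/n$. If $d=o(n)$, these jumps average to a drift. If $d$ is proportional to $n$, they have order one and all their powers contribute. Their size also depends nonlinearly on the class of the current sample. We obtain three results.

- *Sharp error of the ODE.* We prove the operator-norm bound $C\sqrt{d/n}$, with no logarithmic factor, and a matching lower bound from every permitted initial state (Theorem 1). At fixed $d$ this implies the earlier theorem under weaker assumptions.
- *Exact dynamics at proportional rank.* We derive a closed deterministic hierarchy that tracks every polynomial of the overlap matrix, for all values of the two learning-rate parameters (Theorem 3).
- *Dependence on class structure.* We show that both the ODE and the second-moment reduction fail for each ratio $d/n\in(0,1/2]$ (Proposition 4).

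**Notation.** We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_{\mathrm F}$ for the operator and Frobenius norms, and $\|\cdot\|_q$ for the $L^q$ norm. The matrix $\operatorname{diag}A$ is the diagonal part of $A$. The letters $u,v$ denote deterministic unit vectors. Positive constants $c,C$ may change between lines. They depend only on the horizon $T$, the learning rates, the noise levels and the constant $\kappa$ of Section 4.2.

## 2 Related Work

**Scaling limits at fixed rank.** The solvable GAN analyses use the martingale method that Wang, Eldar and Lu (2018) applied to subspace estimation. Ben Arous, Gheissari and Jagannath (2022) give a general limit theorem for finitely many summary statistics, and Gheissari and Jagannath (2025) study its universality. Collins-Woodfin et al. (2023) handle anisotropic data for multi-index models. The number of learned directions is bounded in these works.

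**Growing rank.** Ben Arous, Erdogdu, Vural and Wu (2025) analyze Stiefel SGD for quadratic networks of rank $n^\beta$, $\beta<1$, and stress that errors must be controlled in operator norm. Theorem 1 follows that principle. Martin, Biroli and Bach (2026) study gradient flow for quadratic networks of extensive width.

**Moment hierarchies.** The work closest in method to Theorem 3 is Xu et al. (2026). They show that online SGD for extensive-rank attention follows an infinite hierarchy of trace moments, which they solve in exponentially weighted spaces. In their tied-attention theorem, the step size is small enough for the limit to be the population gradient flow, and strong weight decay bounds the spectrum. We also use exponential weights. Here, however, the jumps survive in the limit, there is no weight decay, and column normalization calls for matrix-valued moments. Such moments are modeled on the operator-valued distributions of Voiculescu (1995). Our uniqueness argument rests on Osgood's classical criterion.

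## 3 Problem Setup

We use the model of Bond and Doğan (2026), but allow three different ranks $d_U,d_V,d_W$. Put $d=\max(d_U,d_V,d_W)$ and $p=d_U+d_V+d_W$.

### 3.1 Real and generated samples

Step $k$ uses the samples
$$
y_k=Uc_k+\sqrt{\eta_1}\,a_k,\qquad \tilde y_k=V_k\tilde c_k+\sqrt{\eta_2}\,\tilde a_k .
$$
Here $U\in\mathbb R^{n\times d_U}$ has orthonormal columns and the generator $V_k\in\mathbb R^{n\times d_V}$ has unit columns. The noise levels $\eta_1,\eta_2\ge0$ are called $\eta_{\mathrm T},\eta_{\mathrm G}$ in the earlier papers. The effective second moments are $\Lambda=\mathbb E\,c_kc_k^\top$ and $\tilde\Lambda=\mathbb E\,\tilde c_k\tilde c_k^\top$.

### 3.2 Discriminator and updates

The discriminator $W_k\in\mathbb R^{n\times d_W}$ has orthonormal columns. Descent–ascent on the loss $\frac12|W^\top y|^2-\frac12|W^\top\tilde y|^2$, with $\tau,\tilde\tau>0$, reads
$$
\begin{aligned}
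\hat V&=V_k+\tfrac{\tilde\tau}{n}W_kW_k^\top\tilde y_k\tilde c_k^\top, & V_{k+1}&=\hat V\,(\operatorname{diag}\hat V^\top\hat V)^{-1/2},\\
\hat W&=W_k+\tfrac{\tau}{n}(y_ky_k^\top-\tilde y_k\tilde y_k^\top)W_k, & W_{k+1}&=\hat W(\hat W^\top\hat W)^{-1/2}.
\end{aligned}\tag{1}
$$
If an inverse does not exist, the step is skipped.

## 4 High-Dimensional Training Dynamics

### 4.1 Microscopic and Macroscopic States

The microscopic state is $X_k=[U,V_k,W_k]$. The macroscopic state is its Gram matrix
$$
M_k=X_k^\top X_k=\begin{pmatrix}I&P_k&Q_k\\P_k^\top&S_k&R_k\\Q_k^\top&R_k^\top&I\end{pmatrix}.
$$
A matrix of this form is *feasible* if it is positive semidefinite and $\operatorname{diag}S=I$. We denote the three block columns of $I_p$ by $E_U,E_V,E_W$, and put $I_U=E_UE_U^\top$ and $I_W=E_WE_W^\top$.

### 4.2 Assumptions

Fix $\kappa\ge2$. Both theorems use the following two assumptions.

- **(A.1)** The vectors $\zeta_k=(c_k,\tilde c_k)$ are i.i.d. The vectors $a_k,\tilde a_k$ are i.i.d. $\mathcal N(0,I_n)$. The latents, the noise and $X_0$ are mutually independent.
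- **(A.2)** $\|S_0\|\le\kappa$ almost surely, and $\max_j\sum_i|\tilde\Lambda_{ij}|\le\kappa$.

Each theorem uses one further assumption.

- **(A.3)** $\|u^\top\zeta_k\|_q\le\kappa\sqrt q$ for all unit $u$ and $2\le q\le16d$.
- **(A.4)** There is a label $\omega$, taking finitely many values with probabilities $\pi_\omega$, given which $\zeta_k$ is Gaussian with $\|\mathbb E[\zeta_k\zeta_k^\top\mid\omega]\|\le\kappa$. Also $\eta_2>0$, $d_V\le n$ and $d_W\le(1-1/\kappa)n$.

We do not require $c_k$ and $\tilde c_k$ to be centered or independent of each other. For independent real and generated classes, $\omega$ is the pair of labels. The row-sum condition concerns only the generator and holds, for example, for bounded diagonal or banded $\tilde\Lambda$. At fixed $d$, (A.2) and (A.3) hold for some $\kappa$ as soon as the latents have $16d$ finite moments.

### 4.3 Macroscopic ODE: Sharp Error

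The ODE of Bond and Doğan (2026), which we abbreviate as $\dot M=\phi(M)$, is
$$
\begin{aligned}
\dot P&=\tilde\tau(QR^\top\tilde\Lambda+PL),\\
\dot Q&=\tau(\Lambda Q-P\tilde\Lambda R+QH),\\
\dot R&=\tau(P^\top\Lambda Q-S\tilde\Lambda R+RH)+\tilde\tau(\tilde\Lambda+L)R,\\
\dot S&=\tilde\tau(RR^\top\tilde\Lambda+\tilde\Lambda RR^\top+SL+LS),
\end{aligned}\tag{2}
$$
where $L=-\operatorname{diag}(RR^\top\tilde\Lambda)$ and
$$
H=\big(1-\tfrac{\tau\eta_2}{2}\big)R^\top\tilde\Lambda R-\big(1+\tfrac{\tau\eta_1}{2}\big)Q^\top\Lambda Q-\tfrac\tau2(\eta_1^2+\eta_2^2)I .
$$

**Theorem 1 (ODE limit at growing rank).** *Fix $T>0$ and assume (A.1)–(A.3). Let $M(t)$ solve (2) from a deterministic feasible $M_0^*$ with $\|S_0^*\|\le\kappa$. There are $c,C>0$ such that, whenever $d\le cn$,*
$$
\mathbb E\max_{k\le nT}\|M_k-M(k/n)\|\le C\Big(\sqrt{d/n}+\mathbb E\|M_0-M_0^*\|\Big).\tag{3}
$$
*If moreover $d_U=d_V=d_W$, $M_0=M_0^*$ and $\eta_1+\eta_2>0$, then*
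$$
\frac{c\,d}{\sqrt n}\le\max_{k\le nT}\mathbb E\|M_k-M(k/n)\|_{\mathrm F}\le\frac{C\,d}{\sqrt n}.\tag{4}
$$

*Proof.* See Appendix B. ∎

Since $\|\cdot\|_{\mathrm F}\le\sqrt{3d}\,\|\cdot\|$, the lower bound in (4) shows that (3) is also sharp. At fixed $d$, (3) implies Theorem 1 of Bond and Doğan (2026). It also removes their delocalization assumption, needs only finitely many moments, and places the maximum inside the expectation.

### 4.4 Exact One-Step Identity

For $d$ of order $n$, the retraction of $\hat W$ cannot be treated as a small perturbation, so we compute it exactly. Drop the index $k$ and set
$$
Y=[y,\tilde y],\qquad F=W^\top Y,\qquad G=\tfrac1nY^\top Y,\qquad K=\tfrac1nF^\top F,\qquad J=\operatorname{diag}(1,-1).
$$
Using the principal square root, define the $2\times2$ matrices
$$
\Gamma=2\tau J+\tau^2JGJ,\qquad N=(I+K\Gamma)^{-1/2},\qquad \Psi=-\Gamma N^2(I+N)^{-1}.
$$
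From these, form the $4\times4$ and $8\times8$ matrices
$$
\Phi=\begin{pmatrix}\tau JN&0\\ \Psi&\tilde\tau I\end{pmatrix},\qquad
\Theta(G,K)=\begin{pmatrix}0&\Phi\\ \Phi^\top&\Phi^\top\begin{pmatrix}G&K\\K&K\end{pmatrix}\Phi\end{pmatrix}.
$$
Finally let $Z=[\,X^\top Y,\ X^\top WF,\ E_WF,\ 0,\ E_V\tilde c\,]\in\mathbb R^{p\times8}$.

**Lemma 2 (One step).** *Suppose $I+K\Gamma$ has positive eigenvalues, and put*
$$
\hat M=M+\tfrac1nZ\,\Theta(G,K)\,Z^\top .
$$
*If $\hat M$ has positive diagonal, the next macroscopic state is $M'=D\hat MD$, where $D=(\operatorname{diag}\hat M)^{-1/2}$.*

*Proof.* See Appendix A. ∎

Under (A.4), put $\bar g=\eta_1+\eta_2+2\kappa+1$ and consider the compact convex set of symmetric pairs
$$
\mathcal D=\Big\{(G,K):\ K\succeq0,\quad G-K\succeq\tfrac{\eta_2}{2\kappa}e_2e_2^\top,\quad \operatorname{tr}G\le\bar g\Big\}.
$$
Appendix A shows that $\Theta$ is well defined, bounded and Lipschitz on $\mathcal D$.

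### 4.5 Moment Hierarchy: Main Theorem

**Definition (Words and moment maps).** A *word* of degree $m$ is a formal product $w=B_0\mathsf xB_1\cdots\mathsf xB_m$, multilinear in its $p\times p$ coefficients $B_i$. Let $\mathcal W_m$ be the set of such words with all $\|B_i\|\le1$. A *moment map* is a linear map $\mathcal E$ from the span of all words to $\mathbb R^{p\times p}$ that fixes the words of degree zero. An example is evaluation, $\mathrm{ev}_M[w]=w(M)$.

Put $\xi_1=E_Uc$, $\xi_2=E_V\tilde c$, $g_1=\sqrt{\eta_1}X^\top a$ and $g_2=\sqrt{\eta_2}X^\top\tilde a$. The columns of $Z$ are
$$
z_i=M\xi_i+g_i,\quad z_{i+2}=MI_Wz_i,\quad z_{i+4}=I_Wz_i\quad(i=1,2),\qquad z_7=0,\quad z_8=\xi_2 .
$$
Define $\Sigma^\omega_{ij}$ by expanding $z_iz_j^\top$ and making the following substitutions:

- $\xi_l\xi_{l'}^\top$ becomes the class moment $\Omega^\omega_{ll'}=\mathbb E[\xi_l\xi_{l'}^\top\mid\omega]$;
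- $g_lg_l^\top$ becomes $\eta_l\mathsf x$, and every other product involving $g_1$ or $g_2$ becomes $0$;
- $M$ becomes $\mathsf x$.

Thus $\Sigma^\omega_{ij}$ is a sum of at most two words of degree at most four, and $\mathbb E[z_iz_j^\top\mid X,\omega]=\Sigma^\omega_{ij}(M)$.

For a moment map $\mathcal E$ and a word $f$, define the $8\times8$ matrix
$$
\mathsf T^\omega[f]_{ij}=\tfrac1n\operatorname{tr}\mathcal E[f\,\Sigma^\omega_{ji}].
$$
For $i,j\le2$, define
$$
G^\omega_{ij}=\eta_i\mathbf 1_{i=j}+\tfrac1n\operatorname{tr}\mathcal E[\mathsf x\,\Omega^\omega_{ji}],\qquad K^\omega_{ij}=\mathsf T^\omega[I_W]_{ij}.
$$
We call $\mathcal E$ *$b$-admissible* if $\|\mathcal E[w]\|\le b^m$ for all $m$ and $w\in\mathcal W_m$, and $(G^\omega,K^\omega)\in\mathcal D$ for all $\omega$. These conditions are closed and convex. For such a map write $\Theta^\omega=\Theta(G^\omega,K^\omega)$.

Let $w$ have degree $m$, and let $\mathcal I\subset\{1,\dots,m\}$ have $r\ge1$ elements. Deleting the letters $\mathsf x$ at the positions in $\mathcal I$ cuts $w$ into words $w_0,\dots,w_r$. The *jump term* is
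$$
\mathcal J(\mathcal E)[w]=\sum_\omega\pi_\omega\sum_{\mathcal I\ne\emptyset}\ \sum_{i,j=1}^8
\Big(\Theta^\omega\mathsf T^\omega[w_1]\Theta^\omega\cdots\mathsf T^\omega[w_{r-1}]\Theta^\omega\Big)_{ij}\ \mathcal E[w_0\Sigma^\omega_{ij}w_r].\tag{5}
$$
For $r=1$ the product in parentheses is $\Theta^\omega$. Adding the column normalization gives the *drift*
$$
\mathcal G(\mathcal E)[w]=\mathcal J(\mathcal E)[w]+\sum_{|\mathcal I|=1}\mathcal E[w_0(\mathsf L\mathsf x+\mathsf x\mathsf L)w_1],\qquad
\mathsf L=-\tfrac12\operatorname{diag}\mathcal J(\mathcal E)[\mathsf x].\tag{6}
$$

**Theorem 3 (Deterministic dynamics up to proportional rank).** *Fix $T>0$. Assume (A.1), (A.2) and (A.4), and let $X_0$ be deterministic. The hierarchy*
$$
\frac{d}{dt}\mathcal E_t[w]=\mathcal G(\mathcal E_t)[w]\quad\text{for all words }w,\qquad \mathcal E_0=\mathrm{ev}_{M_0},\tag{7}
$$
*has exactly one solution on $[0,T]$ that is $b$-admissible throughout for some $b$. There is $\alpha>0$ such that, for all $m$, all $w\in\mathcal W_m$ and all unit $u,v$,*
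$$
\mathbb E\max_{k\le nT}\big|u^\top\big(w(M_k)-\mathcal E_{k/n}[w]\big)v\big|\le C_m\,n^{-\alpha}.\tag{8}
$$
*The exponent $\alpha$ depends only on $T,\kappa,\tau,\tilde\tau,\eta_1,\eta_2$, and $C_m$ depends only on these and $m$. Neither depends on $n$ or on the ranks.*

*Proof.* See Appendix C. ∎

A random initialization is covered by conditioning on $X_0$.

### 4.6 Interpretation

With $w=\mathsf x$, the theorem tracks each entry of $M_k$. Averaging diagonal entries gives all normalized spectral moments, such as those of the squared cosines of the principal angles between $U$ and $W_k$.

Each factor $\mathsf T^\omega$ in (5) is $O(d/n)$. As $d/n\to0$, only the terms with $r=1$ remain and $\Theta^\omega$ loses its dependence on $\omega$. The class moments are then averaged linearly, which explains the effective second moments in (2).

The choice $d_U=n$, $U=I_n$, $\eta_1=0$ is allowed. The real data are then an arbitrary finite Gaussian mixture in $\mathbb R^n$ whose class second moments have bounded operator norm. They need not have a spike or isotropic noise.

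## 5 Class Structure beyond the Effective Second Moment

We now start the hierarchy at perfect recovery, which is an equilibrium of (2).

**Proposition 4 (Failure of the ODE and of the reduction).** *Let all three ranks equal $d=\gamma n$ with $0<\gamma\le\frac12$, and let $\eta_1,\eta_2>0$. Take $V_0=U$ and $U^\top W_0=0$. Let $c\mid\omega\sim\mathcal N(0,\lambda_\omega I)$ and, independently, $\tilde c\sim\mathcal N(0,\tilde\lambda I)$, where $\lambda_\omega,\tilde\lambda\le\kappa$. Define*
$$
h_i(\lambda)=\frac{\gamma\tau^2\eta_i(\lambda+\eta_i)}{1-\gamma+\gamma(1+J_{ii}\tau\eta_i)^2+\gamma^2\tau^2\eta_i\lambda},\qquad i=1,2 .
$$
*Then, for $t=k/n\le T$, with errors of $L^1$ norm at most $C(t^2+n^{-\alpha})$,*
$$
\tfrac1d\|Q_k\|_{\mathrm F}^2\approx t\Big(\sum_\omega\pi_\omega h_1(\lambda_\omega)+h_2(\tilde\lambda)\Big),\qquad
\tfrac1d\operatorname{tr}P_k\approx1-\tfrac12\gamma\tilde\tau^2\eta_2\tilde\lambda\,t .
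$$
*The function $h_1$ is strictly concave on $[0,\infty)$.*

*Proof.* At $t=0$ we have $Q=R=0$, and
$$
K^\omega=\gamma\operatorname{diag}(\eta_1,\eta_2),\qquad G^\omega=\operatorname{diag}(\eta_1+\gamma\lambda_\omega,\ \eta_2+\gamma\tilde\lambda).
$$
Partition $8\times8$ matrices into $2\times2$ blocks. The only nonzero block of $\mathsf T^\omega[I_U]$ is the first diagonal one, $\gamma\operatorname{diag}(\lambda_\omega+\eta_1,\tilde\lambda+\eta_2)$. The first block row of $\Theta^\omega$ is $(0,0,\tau JN,0)$. The third diagonal block of $\mathsf T^\omega[I_W]$ is $K^\omega$.

For $w=I_U\mathsf xI_W\mathsf xI_U$, every term of (6) has a factor $Q=0$ except the jump term with $\mathcal I=\{1,2\}$. Hence
$$
\tfrac1d\operatorname{tr}\mathcal G(\mathcal E_0)[w]=\tfrac1\gamma\sum_\omega\pi_\omega\operatorname{tr}\big(\Theta^\omega\mathsf T^\omega[I_W]\Theta^\omega\mathsf T^\omega[I_U]\big)=\sum_\omega\pi_\omega h_1(\lambda_\omega)+h_2(\tilde\lambda).
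$$
The $UU$ and $UV$ blocks of $\mathcal J(\mathcal E_0)[\mathsf x]$ vanish, and its $VV$ block is $\gamma\tilde\tau^2\eta_2\tilde\lambda I$. By (6), this gives the initial slope of $P$.

The solution constructed in Appendix C is $C$-admissible. For these two words, Lemma 10 therefore shows that the slopes change by at most $Ct$ up to time $t$. Now apply (8).

Finally, $h_1$ is a positive multiple of $(\lambda+\eta_1)/(s_0+s_1\lambda)$, where $s_1>0$ and
$$
s_0-s_1\eta_1=1+2\gamma\tau\eta_1+\gamma(1-\gamma)\tau^2\eta_1^2>0 .
$$
It is therefore strictly concave. ∎

The ODE predicts $Q\equiv0$ and $P\equiv I$ here. For small fixed $t$, its error thus stays bounded away from zero even in normalized traces.

By Jensen's inequality, a mixture with non-constant $\lambda_\omega$ also has a strictly smaller initial slope of $\|Q\|_{\mathrm F}^2/d$ than the single Gaussian with the same $\Lambda$. In contrast, Theorem 1 shows that the two have the same limit whenever $d=o(n)$.

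## 6 Discussion and Conclusion

The ODE (2) is asymptotically exact in Frobenius norm for $d=o(\sqrt n)$ and in operator norm for $d=o(n)$. Neither range can be enlarged. At proportional rank the correct description is the hierarchy (7), in which individual class moments affect training even though the discriminator is quadratic and never sees a label.

**Limitations.** The horizon $T$ is fixed. Our proof gives $\alpha=\frac15e^{-CT}$ in (8), which we do not claim to be optimal. Theorem 3 assumes Gaussian mixture components and positive generator noise. Both theorems use the row-sum condition on $\tilde\Lambda$. We do not analyze the stationary states of (7).

## Appendix A. Details of the One-Step Analysis

Throughout the appendices, $\Pi=WW^\top$, $\Delta=\hat M-M$ and $\delta=D-I$. If $|\Delta_{jj}|\le\frac12$, then
$$
|\delta_{jj}|\le|\Delta_{jj}|,\qquad |\delta_{jj}+\tfrac12\Delta_{jj}|\le\Delta_{jj}^2 .\tag{9}
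$$

**Standard tools.** We use the Azuma, Bernstein and Gaussian concentration inequalities, together with the following facts.

- The unit sphere of $\mathbb R^s$ has a $\frac12$-net of size at most $5^s$, over which $\|A\|\le2\max|Au|$. It has a $\frac14$-net of size at most $9^s$, over which $\|A\|\le2\max|u^\top Au|$ for symmetric $A$ (Vershynin, 2018, Chapter 4).
- Real martingale differences $x_j$ satisfy $\|\max_k|\sum_{j\le k}x_j|\|_q\le Cq(\sum_j\|x_j\|_q^2)^{1/2}$ for $q\ge2$. This combines Burkholder (1973) with the Doob and Minkowski inequalities.

**Proof of Lemma 2.** We have $\hat W=W+\frac\tau nYJF^\top$, so $\hat W^\top\hat W=I+\frac1nF\Gamma F^\top$. The nonzero eigenvalues of $\frac1nF\Gamma F^\top$ are those of $K\Gamma$, so $\hat W^\top\hat W$ is positive definite.

Let $f(x)=(1+x)^{-1/2}$ and $\psi(x)=(f(x)-1)/x$. The identity $f(AB)=I+A\psi(BA)B$, with $A=F\Gamma$ and $B=F^\top/n$, gives
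$$
(\hat W^\top\hat W)^{-1/2}=I+\tfrac1nF\Psi F^\top,
$$
because $\Gamma\psi(K\Gamma)=\Psi$. Since $I+K\Psi=N$, the new discriminator is $W'=W+\frac1n(\tau YJN+WF\Psi)F^\top$. Thus
$$
[U,\hat V,W']=X+\tfrac1n[Y,\ WF]\ \Phi\ [E_WF,\ 0,\ E_V\tilde c]^\top .\tag{10}
$$
Its Gram matrix is $\hat M$. The columns of $U$ and $W'$ already have unit length, so normalizing $\hat V$ gives $D\hat MD$. ∎

**Regularity of $\Theta$ on $\mathcal D$.** The eigenvalues of $I+K\Gamma$ are those of
$$
I+K^{1/2}\Gamma K^{1/2}=(I+\tau K^{1/2}JK^{1/2})^2+\tau^2K^{1/2}J(G-K)JK^{1/2}.
$$
On $\mathcal D$ both summands are positive semidefinite. A common null vector $x$ satisfies $e_2^\top K^{1/2}x=0$ and $(I+\tau K^{1/2}JK^{1/2})x=0$. Then $|x|^2+\tau(e_1^\top K^{1/2}x)^2=0$, so $x=0$. The eigenvalues are therefore positive, and $\Theta$ is smooth near the compact convex set $\mathcal D$.

**The small-rank drift.** Put $G_0=\operatorname{diag}(\eta_1,\eta_2)$ and
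$$
\Delta_0=\tfrac1nZ\,\Theta(G_0,0)Z^\top,\qquad \delta_0=-\tfrac12\operatorname{diag}\Delta_0,\qquad \Xi=\Delta_0+\delta_0M+M\delta_0 .
$$

**Lemma 5.** *We have $\mathbb E[\Xi\mid X]=\phi(M)/n$, and $\delta_0$ vanishes outside the $V$ block. The solution $M(t)$ in Theorem 1 is global and feasible, with $\|M(t)\|\le2+\kappa e^{4\tilde\tau\kappa t}$.*

*Proof.* Define
$$
\begin{aligned}
A_0&=\tilde\tau E_WR^\top\tilde\Lambda E_V^\top+\tau(E_U\Lambda Q-E_V\tilde\Lambda R+E_WH)E_W^\top,\\
B&=\tau^2\big(\eta_1Q^\top\Lambda Q+\eta_2R^\top\tilde\Lambda R+(\eta_1^2+\eta_2^2)I\big)\succeq0,
\end{aligned}
$$
and $A=A_0+\tilde\tau E_VLE_V^\top$. Comparing blocks with (2) gives
$$
\phi(M)=A^\top M+MA+E_WBE_W^\top .\tag{11}
$$

At $(G_0,0)$ we have $N=I$ and $\Psi=\Psi_0:=-\tau J-\frac{\tau^2}2G_0$. The two columns of $F$ have second moments $Q^\top\Lambda Q+\eta_1I$ and $R^\top\tilde\Lambda R+\eta_2I$. Hence
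$$
\mathbb E(\tau YJ+WF\Psi_0)F^\top=\tau(U\Lambda Q-V\tilde\Lambda R+WH),
$$
$$
\mathbb E\,W^\top\tilde y\tilde c^\top=R^\top\tilde\Lambda,\qquad \tau^2\,\mathbb E\,FG_0F^\top=B .
$$
It follows that $n\mathbb E\Delta_0=A_0^\top M+MA_0+E_WBE_W^\top$.

The $UU$ block of $\Delta_0$ is zero, and its $WW$ block is $\frac1nF(2\tau J+2\Psi_0+\tau^2G_0)F^\top=0$. So $\delta_0$ is supported on the $V$ block, and $n\mathbb E\delta_0=\tilde\tau E_VLE_V^\top$. With (11), this proves the drift identity.

Variation of constants in (11) gives $M(t)\succeq0$. Since $\dot S_{jj}=2\tilde\tau L_{jj}(S_{jj}-1)$, the solution stays feasible, and hence is global. Feasibility gives $RR^\top\preceq S$, so the entries of $RR^\top$ lie in $[-1,1]$. By (A.2), $\|L\|\le\kappa$ and $\|\tilde\Lambda\|\le\kappa$. Thus $\|\dot S\|\le4\tilde\tau\kappa\|S\|$. Finally, $\|M\|\le2+\|S\|$. ∎

**Truncated chain.** Fix a threshold $b$ and an event $\mathcal H$ determined by the current state and sample. The truncated chain $\bar X_k$ starts at $X_0$ and uses the same latents and noise as $X_k$. It performs (1) if $\|\bar M_k\|\le b$ and $\mathcal H$ occurs, and otherwise does not move.

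## Appendix B. Proof of the Sharp ODE Bound

**Lemma 6.** *Let $\mathcal M_k$ be a symmetric $p\times p$ martingale with $\mathcal M_0=0$. Suppose each $u^\top(\mathcal M_{k+1}-\mathcal M_k)u$ has conditional $L^q$ norm at most $\beta q$ for $2\le q\le8d$. Then*
$$
\Big\|\max_{j\le k}\|\mathcal M_j\|\Big\|_{8d}\le C\beta\sqrt{d(d+k)} .
$$

*Proof.* Put $r=8d$, $\lambda=e\beta r$, $s_k=\|u^\top\mathcal M_ku\|_r$ and $\bar s_k=\max(s_k,2\lambda)$. Expand the $r$-th power. The term linear in the increment has mean zero, and $\binom rq(\beta q)^q\le\lambda^q$. Hence
$$
s_{k+1}^r\le\bar s_k^{\,r}+\sum_{q=2}^r\bar s_k^{\,r-q}\lambda^q\le\bar s_k^{\,r}\big(1+2\lambda^2/\bar s_k^2\big).
$$
Taking the power $2/r$ gives $\bar s_{k+1}^2\le\bar s_k^2+4\lambda^2/r$, so $s_k^2\le4\lambda^2(1+k/r)$. Apply Doob's inequality and sum $r$-th moments over a $\frac14$-net. This costs a constant factor, since $9^{p/r}\le9^{3/8}$. ∎

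We now prove Theorem 1. Take $b=3+\kappa e^{4\tilde\tau\kappa T}$. Since $\operatorname{diag}$ contracts the operator norm, $\phi$ is bounded by $C$ and $C$-Lipschitz on $\{\|M\|\le b\}$. By Grönwall's inequality, the solutions from $M_0$ and $M_0^*$ differ by at most $C\|M_0-M_0^*\|$. We may therefore condition on $X_0$ and assume $M_0=M_0^*$.

**Step 1: the good event.** Fix a state with $\|M\|\le b$. Each column of $Z$ is the image of $(\zeta,a,\tilde a)$ under a linear map of norm at most $C$. By (A.3) and a $\frac12$-net,
$$
\big\||Z^\top u|\big\|_q\le C\sqrt q\quad(2\le q\le16d),\qquad \big\|\|Z\|\big\|_{16d}\le C\sqrt d .\tag{12}
$$
The second bound also holds for $\xi_i$ and $g_i$. Writing $a^{(1)}=a$ and $a^{(2)}=\tilde a$, we have
$$
nG_{ij}=\xi_i^\top M\xi_j+\xi_i^\top g_j+g_i^\top\xi_j+\sqrt{\eta_i\eta_j}\,\langle a^{(i)},a^{(j)}\rangle .
$$
Apply Bernstein's inequality to the last term. It follows that $\chi:=\|G-G_0\|+\|Z\|^2/n$ satisfies $\|\chi\|_{8d}\le C\sqrt{d/n}$.

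Note that $\|K\|\le\chi$ and that $\Theta$ is smooth near $(G_0,0)$. Choose a constant $\chi_0>0$ so small that, on $\mathcal H=\{\chi\le\chi_0\}$, Lemma 2 applies and
$$
\|\Theta(G,K)-\Theta(G_0,0)\|\le C\chi,\qquad\|\Delta\|\le\tfrac12 .
$$
Markov's inequality gives
$$
\mathbb P(\mathcal H^c)\le(Cd/n)^{4d}\le(C/n)^4 .\tag{13}
$$
The last step holds for $d\le cn$, because $x\mapsto(Cx/n)^{4x}$ decreases while $Cx/n\le1/e$.

**Step 2: one increment.** For a random diagonal matrix $A$ and $q\ge2$, Minkowski's inequality gives $\||Au|\|_q\le\max_j\|A_{jj}\|_q$. By (9) and (12), for $2\le q\le8d$,
$$
\|\mathbf 1_{\mathcal H}u^\top\Delta v\|_q+\big\|\mathbf 1_{\mathcal H}|\delta u|\big\|_q\le Cq/n .
$$
Since $M'-M=\Delta+\delta\hat M+\hat M\delta+\delta\hat M\delta$, we obtain
$$
\|\mathbf 1_{\mathcal H}u^\top(M'-M)v\|_q\le Cq/n .\tag{14}
$$

On $\mathcal H$ we also have
$$
M'-M-\Xi=(\Delta-\Delta_0)+(\delta-\delta_0)M+M(\delta-\delta_0)+\delta\Delta+\Delta\delta+\delta\hat M\delta .
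$$
Test this identity against $u,v$ and take $L^2$ norms on $\mathcal H$.

- The first term is at most $\frac Cn\chi|Z^\top u||Z^\top v|$. By Hölder's inequality it contributes $\frac Cn\sqrt{d/n}$.
- By (9), the entries of $\delta-\delta_0$ obey the same bound, and hence so do the next two terms.
- The last three terms contribute $C\sqrt d/n^2$, since $\|\mathbf 1_{\mathcal H}|\Delta v|\|_4\le C\sqrt d/n$.

Also $\|u^\top\Xi v\|_4\le C/n$, so (13) gives $\|\mathbf 1_{\mathcal H^c}u^\top\Xi v\|_2\le C/n^2$. Altogether,
$$
\big\|u^\top\big(\mathbf 1_{\mathcal H}(M'-M)-\Xi\big)v\big\|_2\le\tfrac Cn\sqrt{d/n}.\tag{15}
$$
Take expectations and then the supremum over $u,v$. By Lemma 5, $\mathbb E\,\mathbf 1_{\mathcal H}(M'-M)$ is within $\frac Cn\sqrt{d/n}$ of $\phi(M)/n$ in operator norm.

**Step 3: the upper bound.** Let $\mathcal M_k$ be the martingale part of the truncated chain $\bar M_k$. Let $\sigma$ be the first $k$ with $\|\bar M_k\|>b$. Put
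$$
\mu=\sqrt{d/n}+\max_{k\le nT}\|\mathcal M_k\| .
$$
By (14) and Lemma 6, $\|\mu\|_{8d}\le C\sqrt{d/n}$.

The Euler error of (2) is $O(n^{-2})$ per step. For $k\le\min(\sigma,nT)$ we therefore have
$$
\bar M_k-M(k/n)=\mathcal M_k+\frac1n\sum_{j<k}\big[\phi(\bar M_j)-\phi(M(j/n))\big]+O\Big(\frac kn\sqrt{\frac dn}\Big).
$$
Grönwall's inequality yields
$$
\|\bar M_k-M(k/n)\|\le C\mu,\qquad\|\bar M_k-M(k/n)-\mathcal M_k\|\le C\mu\,k/n .\tag{16}
$$

If $\sigma\le nT$, then $C\mu\ge1$. As in (13), this has probability at most $Cn^{-4}$. Let $\mathcal A$ be the event that $\sigma>nT$ and $\mathcal H$ occurs at every step up to time $nT$. Then $\mathbb P(\mathcal A^c)\le Cn^{-3}$, and $M_k=\bar M_k$ on $\mathcal A$. Feasible matrices have norm at most $3d$. This proves (3) and the upper bound in (4).

**Step 4: the lower bound.** By (10) and Lemma 5, the $(l,l')$ entry of the $Q$ block of $n\Xi$ is
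$$
\sum_{i=1}^2\langle x_i,Ye_i\rangle\langle We_{l'},Ye_i\rangle,\qquad
x_i=\Big(\tau J_{ii}(I-\Pi)-\tfrac{\tau^2\eta_i}2\Pi\Big)Ue_l .
$$
Given the latents, this is a quadratic polynomial in Gaussian noise. Its variance is at least that of its homogeneous quadratic part, which is at least
$$
\sum_i\eta_i^2|x_i|^2\ge\sum_i\eta_i^2\min(\tau,\tau^2\eta_i/2)^2>0 .
$$
By (15), if $d/n$ is small, each of these $d^2$ entries of a martingale increment has conditional variance at least $c/n^2$ before time $\sigma$. Hence $\mathbb E\|\mathcal M_k\|_{\mathrm F}^2\ge cd^2k/n^2$ for $k\le nT$.

For $k\ge d$, Lemma 6 gives $\|\|\mathcal M_k\|_{\mathrm F}\|_4\le Cd\sqrt k/n$. Every nonnegative random variable $x$ satisfies $\mathbb Ex\ge(\mathbb Ex^2)^{3/2}(\mathbb Ex^4)^{-1/2}$. Thus $\mathbb E\|\mathcal M_k\|_{\mathrm F}\ge cd\sqrt k/n$.

By Cauchy–Schwarz, $\mathcal A^c$ accounts for a fraction $O(n^{-3/2})$ of this expectation. Using (16) on $\mathcal A$, we find that for large $n$ and $t=k/n\in[d/n,T]$,
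$$
\mathbb E\|M_k-M(t)\|_{\mathrm F}\ge(c\sqrt t-Ct)\,d/\sqrt n .
$$
Take $k=\lfloor nt_0\rfloor$ for a small constant $t_0$. Then reduce the permitted ratio $d/n$ so that $k\ge d$ and $n$ is large enough. This proves (4). ∎

## Appendix C. Proof of the Main Theorem

We first bound the spectrum and show that the chain solves (7) approximately. A stability estimate then gives uniqueness, existence and convergence. In C.1–C.3, $n$ is larger than a constant.

### C.1 The good event

For any state $X$, the map $\mathrm{ev}_M$ has $G^\omega=\mathbb E[G\mid\omega]$ and $K^\omega=\mathbb E[K\mid\omega]$. Since $U$ and $V$ each have at most $n$ unit columns, $\operatorname{tr}G^\omega\le\bar g-1$. Also $G^\omega-K^\omega\succeq(1-d_W/n)G_0$. So $\mathrm{ev}_M$ is $\|M\|$-admissible.

Fix $b$ and a state with $\|M\|\le b$. In this appendix,
$$
\mathcal H=\Big\{(G,K)\in\mathcal D,\quad|\tilde c|^2\le\bar gn,\quad\max_j|Z^\top e_j|^2\le n^{1/4}\Big\}.
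$$
With constants that depend on $b$,
$$
\mathbb P(\mathcal H^c\mid\omega)\le C_b\exp(-c_bn^{1/4}).\tag{17}
$$
To see this, we check the conditions in turn.

- Given $\omega$, both $\|Y\|_{\mathrm F}$ and $|\tilde c|$ are $C_b$-Lipschitz functions of a standard Gaussian vector, with mean square at most $(\bar g-1)n$.
- Given $\omega$, the at most $24n$ entries of $Z$ are Gaussian with second moment at most $C_b$.
- We have $n\,x^\top(G-K)x=|(I-\Pi)Yx|^2\ge\eta_2x_2^2\operatorname{dist}(\tilde a,\operatorname{span}(W,y,V\tilde c))^2$. Conditionally on $y$ and $\tilde c$, the squared distance is chi-squared with at least $n/\kappa-2$ degrees of freedom.

On $\mathcal H$, Lemma 2 applies and
$$
\|Z\|^2\le C_bn,\qquad\|\operatorname{diag}\Delta\|+\|\delta\|\le Cn^{-3/4},\qquad\|\hat M\|,\|M'\|\le b'\tag{18}
$$
for a constant $b'\ge b$ depending on $b$. In particular, a truncated chain with $\|M_0\|\le b$ always satisfies $\|\bar M_k\|\le b'$.

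### C.2 A bound on the spectrum

**Lemma 7.** *Let $f_1,\dots,f_s$ be adapted random vectors with $|f_i|\le r_0$. Suppose that $\mathbb E[\exp(\langle u,f_i\rangle^2/\nu^2)\mid\text{past}]\le2$ for all unit $u$. With probability at least $1-e^{-s}$,*
$$
\|[f_1,\dots,f_s]\|\le2r_0+8\nu\sqrt s .
$$

*Proof.* Fix a unit $x\in\mathbb R^s$. Let $\mu$ be the largest norm of the partial sums $\sum_{j\le i}x_jf_j$. Let $u_i$ be the direction of $\sum_{j<i}x_jf_j$, or a fixed unit vector if this sum is zero. Put $\Upsilon=\sum_i\langle u_i,f_i\rangle^2$.

Expanding squares and using Cauchy–Schwarz gives $\mu^2\le r_0^2+2\mu\sqrt\Upsilon$, so $\mu\le r_0+2\sqrt\Upsilon$. The $u_i$ are predictable, so $\mathbb P(\Upsilon>4\nu^2s)\le2^se^{-4s}$. A union bound over a $\frac12$-net finishes the proof, since $10e^{-4}<e^{-1}$. ∎

**Lemma 8.** *There is a constant $b$ such that, with probability at least $1-C\exp(-cn^{1/4})$, we have $X_k=\bar X_k$ and $\|M_k\|\le b$ for all $k\le nT$.*

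*Proof.* Run the truncated chain with a threshold $b$ to be chosen, and omit the bars. The constants $C,C_0,C_1$ in this proof do not depend on $b$, although the required size of $n$ may.

*Normalization factors.* Let $O_k$ be the diagonal product of the generator's normalization factors before time $k$. For the coordinate belonging to the generator column $v_j$,
$$
\Delta_{jj}=\tfrac{2\tilde\tau}n\,\tilde c_j\,v_j^\top\Pi\tilde y+\tfrac{\tilde\tau^2}n\,\tilde c_j^2K_{22},
$$
where $\tilde c_j$ is the $j$-th entry of the current latent vector. By (A.2),
$$
|\mathbb E\,\tilde c_jv_j^\top\Pi\tilde y|=\Big|\sum_iv_j^\top\Pi v_i\,\tilde\Lambda_{ij}\Big|\le\kappa .
$$
On $\mathcal H$ we have $K_{22}\le\bar g$. By (17) and (18), each increment of $\log(O_k)_{jj}$ has size at most $Cn^{-3/4}$, and its conditional mean has size at most $C/n+C_bn^{-3/2}$. Azuma's inequality and a union bound give
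$$
\|O_k^{\pm1}\|\le C_0\quad\text{for all }k\le nT,\tag{19}
$$
except with probability $Cn^2e^{-c\sqrt n}$.

*The remaining factor.* Put $\check V_k=V_kO_k^{-1}$, and let $\mathbf 1_k$ indicate that step $k$ is performed. Then
$$
\check V_{k+1}=\check V_k+\tfrac{\tilde\tau}nf_kf_k'^\top,\qquad f_k=\mathbf 1_k\Pi_k\tilde y_k,\qquad f_k'=\mathbf 1_kO_k^{-1}\tilde c_k .
$$
Consider a window of $s=\lceil hn\rceil$ steps, where $h\le1$ is a constant, and a level $x\ge1$. Multiply $f_k$ and $f'_k$ by the predictable indicator of $\{\|\check V_k\|\le2x,\ \|O_k^{\pm1}\|\le C_0\}$.

Lemma 7 applies to both modified sequences with $r_0=C\sqrt n$. We may take $\nu=Cx$ for the first and $\nu=C$ for the second. A partial sum of $f_kf_k'^\top$ is a product of submatrices of the two resulting matrices. So, except with probability $2e^{-s}$, every partial sum of the modified increments of $\check V$ has norm at most $C_1(1+x\sqrt h)$.

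Take $h=\min(1,(2C_1)^{-2})$ and $x\ge2C_1$, so that this bound is at most $x$. Suppose (19) holds and $\|\check V\|\le x$ at the start of the window. By induction on $k$, the indicators all equal one and $\|\check V\|\le2x$ through the end of the window.

Start from $x_0=\max(2C_1,\sqrt\kappa)$ and double the level in each window. This gives $\|V_k\|\le x_*:=C_02^{\lceil T/h\rceil}x_0$ for all $k\le nT$. The number $x_*$ does not depend on $b$, so we may choose $b=2+x_*^2$. A union bound using (17) completes the proof. ∎

From now on $b$ and $b'$ are fixed.

### C.3 The chain is an approximate solution

Put $q=2+\log n$ and $\hat{\mathcal E}_t=\mathrm{ev}_{\bar M_{\lfloor nt\rfloor}}$. Below, $A\ge1$ is a constant that does not depend on the degree $m\ge1$ and may be enlarged. From (5), (6) and $p\le3n$, every $b'$-admissible map satisfies
$$
\|\mathcal G(\mathcal E)[w]\|\le A^m\qquad(w\in\mathcal W_m).\tag{20}
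$$

**Lemma 9.** *We have*
$$
\hat{\mathcal E}_t=\mathrm{ev}_{M_0}+\int_0^t\mathcal G(\hat{\mathcal E}_s)\,ds+\mathcal R_t,\qquad
\Big\|\sup_{t\le T}|u^\top\mathcal R_t[w]v|\Big\|_q\le A^mn^{-1/5}\quad(w\in\mathcal W_m).
$$

*Proof.* Fix a state with $\|M\|\le b$.

*The jump.* Expanding $w(M+\Delta)$ gives the exact identity
$$
u^\top\big(w(\hat M)-w(M)\big)v=\frac1n\sum_{\mathcal I\ne\emptyset}(u^\top w_0Z)\,\Theta\,\frac{Z^\top w_1Z}n\,\Theta\cdots\frac{Z^\top w_{r-1}Z}n\,\Theta\,(Z^\top w_rv),\tag{21}
$$
where each $w_i$ is evaluated at $M$.

Condition on $\omega$. The vector $(\zeta,a,\tilde a)$ is Gaussian, has dimension at most $4n$, and has a second-moment matrix of norm at most $\kappa$. A quadratic form in it with matrix $B$ therefore has variance at most $Cn\|B\|^2$. This has two consequences, with $\mathsf T^\omega$ and $\Theta^\omega$ computed from $\mathrm{ev}_M$:

- $Z^\top w_iZ/n$ differs from its mean $\mathsf T^\omega[w_i]$ by at most $Cb^{\deg w_i}n^{-1/2}$ in $L^2$;
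- $\mathbf 1_{\mathcal H}(\Theta-\Theta^\omega)$ has $L^2$ norm at most $Cn^{-1/2}$, since $\Theta$ is Lipschitz on $\mathcal D$.

On $\mathcal H$, these inner factors are bounded by $Cb^{\deg w_i}$ and $C$ respectively. The two outer vectors in (21) are Gaussian, with $L^4$ norms at most $Cb^{\deg w_0}$ and $Cb^{\deg w_r}$.

Replace the inner factors one at a time, using Hölder's inequality, and then remove $\mathbf 1_{\mathcal H}$ using (17). The remaining expectations are $u^\top w_0\Sigma^\omega_{ij}(M)w_rv$. Summing over $\mathcal I$ and averaging over $\omega$ gives
$$
\mathbb E\,\mathbf 1_{\mathcal H}\big(w(\hat M)-w(M)\big)=\tfrac1n\mathcal J(\mathrm{ev}_M)[w]+O(A^mn^{-3/2})\tag{22}
$$
in operator norm. Taking $w=\mathsf x$ and using (9) and (18), we get
$$
\mathbb E\,\mathbf 1_{\mathcal H}\delta=\mathsf L/n+O(n^{-3/2}).\tag{23}
$$

*The normalization.* On $\mathcal H$, the difference $w(M')-w(\hat M)$ is a sum of $2m$ terms $w'(\hat M)\,\delta\,w''(\hat M)$, up to $O(A^mn^{-3/2})$. These terms insert one $\delta$ to the left or right of a letter.

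To replace $\hat M$ by $M$ in $w''(\hat M)v$, telescope so that only $M$ appears to the right of $\Delta$. For deterministic $x$ we have $\mathbb E\,\mathbf 1_{\mathcal H}|\Delta x|\le Cn^{-1/2}|x|$. Treat $u^\top w'(\hat M)$ symmetrically. Since $\|\delta\|\le Cn^{-3/4}$, the total cost is $A^mn^{-5/4}$. With (22) and (23), this yields
$$
\mathbb E\,\mathbf 1_{\mathcal H}\big(w(M')-w(M)\big)=\tfrac1n\mathcal G(\mathrm{ev}_M)[w]+O(A^mn^{-5/4}).
$$

*Summation.* By (18) and (21), the increment $\mathbf 1_{\mathcal H}u^\top(w(M')-w(M))v$ has $L^q$ norm at most $A^m(q/n+n^{-3/4})$. Burkholder's inequality bounds the accumulated martingale by $A^mqn^{-1/4}$ in $L^q$. The drift errors sum to $A^mn^{-1/4}$.

By (20), rounding the time costs $A^m/n$. By Lemma 8, the event that the chain exceeds $b$ contributes at most $A^m\exp(-cn^{1/4}/q)$ in $L^q$. Enlarging $A$ gives the claim. ∎

### C.4 Stability of the hierarchy

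For a possibly random linear map $\mathcal F$ that vanishes in degree zero, define
$$
[\![\mathcal F]\!]=\sup_{m\ge1}\ \sup_{w\in\mathcal W_m}\ \sup_{u,v}\ \rho^{-m}\,\|u^\top\mathcal F[w]v\|_q .
$$

**Lemma 10.** *Let $\mathcal E$ be a random and $\mathcal F$ a deterministic $b'$-admissible map. If $\rho$ is a sufficiently large constant, then $\varepsilon=[\![\mathcal E-\mathcal F]\!]\le1$ and, for $w\in\mathcal W_m$,*
$$
\|\mathcal G(\mathcal E)[w]\|\le(\rho/2)^m,\qquad
\big\|u^\top\big(\mathcal G(\mathcal E)-\mathcal G(\mathcal F)\big)[w]v\big\|_q\le Cm\rho^m\varepsilon .\tag{24}
$$
*Consequently*
$$
[\![\mathcal G(\mathcal E)-\mathcal G(\mathcal F)]\!]\le C\varepsilon\,\big(1+\log(1/\varepsilon)\big).\tag{25}
$$
*This holds for every $n$, and for any admissibility bound in place of $b'$, with $\rho$ and $C$ depending on that bound.*

*Proof.* Taking $\rho\ge2b'$ gives $\varepsilon\le1$. The first bound in (24) follows from (20).

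*The jump term.* Fix $\omega$ and $\mathcal I$. Tested against $u,v$, the corresponding term of (5) is the trace of a product of $2r$ matrices of size $8\times8$. We assign a degree to each factor:

- each of the $r$ copies of $\Theta^\omega$ has degree zero;
- each $\mathsf T^\omega[w_i]$ has degree $\deg w_i$;
- the matrix with entries $u^\top\mathcal E[w_0\Sigma^\omega_{ji}w_r]v$ has degree $\deg w_0+\deg w_r$.

The degrees sum to $m-r$. A factor of degree $j$ has norm at most $A^{1+j}$ almost surely, where $A$ does not depend on $\rho$. Its values for $\mathcal E$ and $\mathcal F$ differ by at most $C\rho^{j+4}\varepsilon$ in $L^q$. For traces this uses $p\le3n$, and for $\Theta^\omega$ it uses the Lipschitz bound on $\mathcal D$.

Telescope the difference of the two products. Suppose the differenced factor has degree $j$. Since $r\le m-j$, the other factors contribute at most
$$
A^{2r+(m-r-j)}\le A^{2(m-j)} .
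$$

To count these terms, arrange the $m$ letters on a circle. The differenced factor is either a deleted letter or the gap following a deleted letter. Once that letter and $j$ are chosen, $\mathcal I$ is a subset of the $m-j$ positions outside the gap. So there are at most $2m\,2^{m-j}$ terms with a given $j$.

Absorbing $\rho^4$ into $C$, the total is at most
$$
Cm\varepsilon\sum_{j=0}^{m-1}\rho^j(2A^2)^{m-j}\le Cm\rho^m\varepsilon,
$$
provided $\rho\ge4A^2$.

*The normalization term.* Let $\mathsf L_{\mathcal E},\mathsf L_{\mathcal F}$ be the diagonal matrices in (6). Both have norm at most $C$. The case $w=\mathsf x$ above bounds each entry of their difference by $C\varepsilon$ in $L^q$. Since $p^{1/q}\le e$, it follows that
$$
\big\|\|\mathsf L_{\mathcal E}-\mathsf L_{\mathcal F}\|\big\|_q\le C\varepsilon .
$$
Each of the $2m$ insertion terms in (6) changes by
$$
\mathcal E[w'(\mathsf L_{\mathcal E}-\mathsf L_{\mathcal F})w'']+(\mathcal E-\mathcal F)[w'\mathsf L_{\mathcal F}w''] .
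$$
The first part contributes $Cb'^m\varepsilon$ by admissibility. The second contributes $C\rho^m\varepsilon$, because $\mathsf L_{\mathcal F}$ is deterministic. This proves (24).

By (24), the left side of (25) is at most $\sup_m\min(Cm\varepsilon,2^{1-m})$. Splitting at $m=\log_2(2/\varepsilon)$ gives (25). ∎

We use Osgood's argument in the following form. If $\varepsilon(t)$ takes values in $[0,1]$ and $0\le\varepsilon_0\le1$, then
$$
\varepsilon(t)\le\varepsilon_0+C\int_0^t\varepsilon(1-\log\varepsilon)\,ds\ \ \text{on }[0,T]\quad\Longrightarrow\quad\varepsilon(t)\le3\,\varepsilon_0^{\exp(-Ct)} .\tag{26}
$$
Indeed, let $y(t)$ be the right side of the hypothesis, with $\varepsilon_0>0$. While $y\le1$ it satisfies $y'\le Cy(1-\log y)$, so $1-\log y\ge(1-\log\varepsilon_0)e^{-Ct}$. After $y$ reaches one, the conclusion is trivial. The case $\varepsilon_0=0$ follows by taking a limit.

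### C.5 Proof of Theorem 3

Take $\rho$ large enough for Lemma 10 and at least as large as the constant $A$ of Lemma 9. Then $[\![\mathcal R_t]\!]\le n^{-1/5}$.

**Uniqueness.** Given two solutions, apply (25) with a common admissibility bound, and then (26) with $\varepsilon_0=0$.

**Concentration around the mean.** By convexity, $\bar{\mathcal E}_t=\mathbb E\hat{\mathcal E}_t$ is $b'$-admissible. Subtract from the identity in Lemma 9 its expectation. For any random $x$ and constant $x_0$ we have $\|x-\mathbb Ex\|_q\le2\|x-x_0\|_q$. Hence
$$
[\![\hat{\mathcal E}_t-\bar{\mathcal E}_t]\!]\le2n^{-1/5}+2\int_0^t[\![\mathcal G(\hat{\mathcal E}_s)-\mathcal G(\bar{\mathcal E}_s)]\!]\,ds .
$$
By (25) and (26), the left side tends to zero as $n\to\infty$, uniformly in $t\le T$. Taking expectations in Lemma 9 and using (25) again gives
$$
\sup_{t\le T}\Big[\!\!\Big[\bar{\mathcal E}_t-\mathrm{ev}_{M_0}-\int_0^t\mathcal G(\bar{\mathcal E}_s)\,ds\Big]\!\!\Big]\longrightarrow0 .\tag{27}
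$$
The convergence is uniform over all models with the given constants.

**Existence.** Fix the model, with any value of $n$. For an integer $\ell$, form an enlarged model in dimension $n\ell$ with initial state $X_0\otimes I_\ell$. Given $\omega$, its latent vector is centered Gaussian with covariance $\mathbb E[\zeta\zeta^\top\mid\omega]\otimes I_\ell$. It satisfies (A.1), (A.2) and (A.4) with the same $\kappa$.

Write $w\otimes I$ for the word obtained by tensoring every coefficient of $w$ with $I_\ell$. Let $O$ be an $\ell\times\ell$ signed permutation matrix. The map
$$
X\mapsto(I_n\otimes O)^\top X\,(I_p\otimes O)
$$
fixes the enlarged initial state. It commutes with the truncated update when the latents and noise are transformed accordingly, and this transformation preserves their law.

The mean $\bar{\mathcal E}_t[w\otimes I]$ of the enlarged model therefore commutes with every $I_p\otimes O$. Only scalar matrices commute with all signed permutations, so
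$$
\bar{\mathcal E}_t[w\otimes I]=\mathcal E^{(\ell)}_t[w]\otimes I_\ell
$$
for a moment map $\mathcal E^{(\ell)}_t$ of the original model.

Traces in the enlarged model are divided by $n\ell$, so the two maps give the same $\mathsf T^\omega,G^\omega,K^\omega$. Hence $\mathcal E^{(\ell)}_t$ is $b'$-admissible, and
$$
\mathcal G(\bar{\mathcal E}_t)[w\otimes I]=\mathcal G(\mathcal E^{(\ell)}_t)[w]\otimes I_\ell .
$$
By (27), for each word, $\mathcal E^{(\ell)}$ satisfies the integral form of (7) up to an error that vanishes uniformly on $[0,T]$ as $\ell\to\infty$.

By (20), the paths $\mathcal E^{(\ell)}_t[w]$ are uniformly Lipschitz up to that error. The words of bounded degree span a finite-dimensional space. Arzelà–Ascoli and a diagonal argument give a subsequence that converges uniformly for every word to a $b'$-admissible path $\mathcal E_t$. Each $\mathcal G(\mathcal E)[w]$ depends continuously on finitely many values of $\mathcal E$. The limit therefore solves (7).

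**Convergence.** Subtract the integral form of (7) from the identity in Lemma 9. By (25) and (26),
$$
[\![\hat{\mathcal E}_t-\mathcal E_t]\!]\le3n^{-\alpha}\quad(t\le T),\qquad\alpha=\tfrac15e^{-CT}.
$$
Insert this into the same identity and use (24). This gives
$$
\Big\|\sup_{t\le T}\big|u^\top(\hat{\mathcal E}_t-\mathcal E_t)[w]v\big|\Big\|_q\le Cm\rho^mn^{-\alpha}.
$$
By Lemma 8, the true and truncated chains agree except with probability $C\exp(-cn^{1/4})$. On the exceptional event we use $\|w(M_k)\|\le(3n)^m$. This proves (8) for large $n$, and the remaining values of $n$ are absorbed into $C_m$. ∎
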